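\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\MI}{\mathrm{I}}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\title{The Exponential Sample Complexity of Private Pairwise Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study how many observations are needed to learn a ranking rule, or any binary rule on pairs, when each observation is protected by differential privacy. The complexity of a class of rules is measured on its slices, which are obtained by freezing one of the two arguments. In binary classification, the private sample complexity is polynomial in the Littlestone dimension. We show that this fails for pairwise risks and find the correct order: if the slices and their duals have Littlestone dimension at most $D$, the worst-case sample complexity is $2^{\Theta(D)}$. The lower bound holds for noiseless bipartite ranking, for improper algorithms, and for a class of VC dimension one. The upper bound is attained by a proper Gibbs estimator with a data-dependent prior. This estimator converges at the rate $n^{-1/2}$ up to logarithmic factors, even when the class has infinite VC dimension on pairs.
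\end{abstract}

\section{Introduction}

Ranking patients by risk, linking records and predicting ties in a network all require a rule that takes two individuals as input. Such a rule is assessed by a pairwise risk, whose empirical version is a $U$-statistic \cite{CLV}. The standard example is bipartite ranking, where minimizing this risk amounts to maximizing the area under the ROC curve (AUC). The data are often sensitive, and one would like the published rule to be differentially private \cite{DMNS}. The unit to protect is then an individual, together with all the pairs in which that individual appears.
\medskip

For binary classification, the cost of privacy is governed by the Littlestone dimension $d$, the optimal mistake bound in online learning \cite{Lit}. Its finiteness is necessary \cite{ALMM} and sufficient \cite{BLM} for private learning. The sample size in \cite{BLM} is doubly exponential in $d$, and its authors asked whether a polynomial bound holds. It does: \cite{GGKM} obtained $\widetilde O(d^6)$, which was lowered to $\widetilde O(d^5)$ in \cite{Lyu} and to a nearly linear bound in \cite{MY}. For partial concepts and for infinite label sets, on the other hand, a finite Littlestone dimension gives no bound at all \cite{Sep}.
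\medskip

For pairwise problems, the relevant objects are the \emph{slices} of the class, that is, the ordinary classes obtained by freezing one argument. Without privacy, learning is controlled by the VC dimension of the slices \cite{LM,CM}. Likewise, when $n$ individuals arrive one at a time and their relations to the earlier ones must be predicted, running Littlestone's algorithm on each slice makes at most $2dn$ mistakes. In both models, going from points to pairs costs only a constant factor. It is therefore natural to ask whether the polynomial bounds for private learning carry over as well. To our knowledge this has remained unanswered. Work on private pairwise learning, such as \cite{Huai}, has concentrated on convex losses. Splitting the sample into disjoint pairs brings back the classification results, but requires a finite Littlestone dimension on the set of all pairs, which is a much stronger assumption.
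\medskip

We answer the question in the negative. We construct a class of ranking rules of VC dimension one, whose slices have at most $2^D$ elements, and on which every private algorithm needs order $2^D$ observations to exceed an expected AUC of $0.8$, although a rule in the class has AUC one. We then show that a single exponential is enough as soon as the slices and their duals have Littlestone dimension at most $D$. For a fixed class, moreover, privacy does not change the exponent in the rate of convergence.
\medskip

The upper bound rests on a geometric fact. In a suitable empirical metric, a sequence of rules that moves by small steps cannot travel far, however many steps it takes. Consequently the local minima of any fixed enumeration of the class form both a packing and a cover, and they can serve as the support of a prior.
\medskip

Section~\ref{S:not} fixes the setting and Section~\ref{S:est} defines the estimator. Section~\ref{S:res} states the oracle inequalities and the lower bound. Section~\ref{S:conc} summarizes the results and their limits, and Section~\ref{S:proofs} contains the proofs.

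\section{Notation}\label{S:not}

The sample $S=((X_i,Y_i))_{i=1}^n$, with $n\ge2$, consists of independent copies of a pair $(X,Y)\in\X\times\mathcal Y$. A \emph{rule} is a measurable map $r\colon\X^2\to\{\pm1\}$, and $\R$ is a nonempty, at most countable class of rules. Given a loss $\ell\colon\{\pm1\}\times\mathcal Y^2\to[0,1]$, the risk and the empirical risk are
\[
L(r)=\E\,\ell\big(r(X_1,X_2),Y_1,Y_2\big),\qquad
L_n(r)=\frac1{n(n-1)}\sum_{i\ne j}\ell\big(r(X_i,X_j),Y_i,Y_j\big).
\]
In \emph{bipartite ranking}, $\mathcal Y=\{\pm1\}$ and $\ell(u,y,y')=\one\{u(y-y')<0\}$. Then $L=2p(1-p)(1-\mathrm{AUC})$, where $p=\PP[Y=1]$. A scoring function $s$ defines the rule equal to $+1$ exactly when $s(x)>s(x')$. As in \cite{CLV}, we also allow rules that do not come from a scoring function.
\medskip

A randomized algorithm $\hat r$ is \emph{$(\e,\delta)$-private} if
\[
\PP[\hat r(S)\in E]\le e^\e\,\PP[\hat r(S')\in E]+\delta
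\]
for all events $E$ and all samples $S,S'$ that differ in one observation. Throughout, $\e\in(0,1]$ and $\delta\in(0,1)$. The algorithm is \emph{proper} if its output lies in $\R$. The letter $C$ denotes an absolute constant, which may change from line to line.
\medskip

Let $\cH$ be a class of $\pm1$-valued functions on a set $U$. Its \emph{Littlestone dimension} is the largest depth of a complete binary decision tree, with queries in $U$, in which every leaf is reached by a member of $\cH$. The \emph{dual} of $\cH$ is the class of maps $h\mapsto h(u)$, $u\in U$. The \emph{slices} of $\R$ are the classes
\[
\{r(z,\cdot):r\in\R\}\quad\text{and}\quad\{r(\cdot,z):r\in\R\},\qquad z\in\X .
\]
We let $v$, $d$ and $d^*$ be positive integers that bound, over all slices, the VC dimension, the Littlestone dimension and the Littlestone dimension of the dual. We let $M\le\infty$ bound the cardinality of the slices. One can take $v\le d$, and a finite $d^*$ exists if and only if a finite $d$ does \cite{Bha}.
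\medskip

These quantities can be small for classes that are large on pairs. Consider the scoring functions on $\N$ given by finitely supported permutations that move each integer by at most $w\ge1$ places. A slice varies on at most $4w$ points, so one can take $d=d^*=4w$. Yet the class has infinite VC dimension on $\N^2$, since disjoint adjacent pairs can be swapped independently.

\section{A Gibbs estimator supported on isolated rules}\label{S:est}

View $[n]^2$ as a matrix. The \emph{thickness} $\tau(A)$ of a set $A\subseteq[n]^2$ is the least integer $t$ for which $A=A_1\cup A_2$, where $A_1$ has at most $t$ elements in each row and $A_2$ has at most $t$ elements in each column. This is the pseudoarboricity of $A$ as a bipartite graph. Define the empirical pseudometric
\[
\Delta(r,r')=\tau\big(\{(i,j):r(X_i,X_j)\ne r'(X_i,X_j)\}\big).
\]
Before seeing the data, fix an arbitrary enumeration $r_1,r_2,\dots$ of $\R$. The \emph{isolation} of a rule is its distance to the rules that precede it:
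\[
\iota(r_1)=\infty,\qquad \iota(r_k)=\min_{j<k}\Delta(r_j,r_k),\qquad \cN_t=\{r\in\R:\iota(r)>t\}.
\]
The estimator depends on the parameters
\begin{equation}\label{eq:K}
K_n=\min\Big\{M,\ \sum_{j=0}^{d^*}\binom{H}{j}\Big\},\qquad\text{where } H=\lfloor4\log_2n\rfloor+3,
\end{equation}
and
\begin{equation}\label{eq:t}
t=\Big\lceil 6v\log(n+1)\sqrt{n/\e}+\frac8\e\log\frac6\delta\Big\rceil,\qquad \lambda=\frac{n\e}{32K_n}.
\end{equation}
The set $\cN_t$ is finite by Lemma~\ref{L:pack} below. We define a prior and a Gibbs posterior on it by
\begin{equation}\label{eq:gibbs}
\pi_S(r)\propto\one\{r\in\cN_t\}\exp\Big(\frac\e4\min\{\iota(r),4t\}\Big),\qquad
\rho_S(r)\propto\exp\big(-\lambda L_n(r)\big)\,\pi_S(r).
\end{equation}

\begin{center}
\fbox{\parbox{.88\textwidth}{
\textbf{Algorithm 1.} \emph{Input:} the sample $S$, the enumerated class $\R$, and $\e,\delta$.
\begin{enumerate}\itemsep0pt
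\item Compute $K_n$, $t$ and $\lambda$ from \eqref{eq:K} and \eqref{eq:t}.
\item Form the set $\cN_t$ of isolated rules and the posterior \eqref{eq:gibbs}.
\item Output one draw $\hat r\sim\rho_S$.
\end{enumerate}}}
\end{center}

Gibbs posteriors based on the empirical ranking risk were studied in \cite{RACL,GR}. With a fixed prior, they are instances of the exponential mechanism \cite{MT}. Here the support depends on the data, so the prior must give little weight to the rules that a single observation could remove from it. This way of handling a moving support comes from private sparse selection \cite{BNS,GKM}. What we add is the choice of the support, and the proof that it always contains a nearly optimal rule.

\section{Oracle inequalities and lower bounds}\label{S:res}

Our first result holds for every sample, with no assumption on how it was generated.

\begin{theo}\label{T:emp}
Algorithm 1 is proper and $(\e,\delta)$-private. For every sample and every $\beta\in(0,1)$, with probability at least $1-\beta$ over the draw of $\hat r$,
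\[
L_n(\hat r)\le\min_{r\in\R}L_n(r)+\frac{20K_nt}{n}+\frac{32K_n\log(1/\beta)}{n\e}.
\]
\end{theo}

The bound does not depend on the enumeration, nor on the sizes of $\X$ and $\R$.

\subsection{Rates of convergence}

\begin{theo}\label{T:pop}
For every distribution of $(X,Y)$ and every $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
L(\hat r)\le\inf_{r\in\R}L(r)+C\sqrt{\frac{\log(2/\beta)}n}+CK_n\left(\frac{v\log n}{\sqrt{n\e}}+\frac{\log\big(2/(\delta\beta)\big)}{n\e}\right).
\]
Moreover,
\[
\E L(\hat r)\le\inf_{r\in\R}L(r)+CK_n\left(\frac{v\log n}{\sqrt{n\e}}+\frac{\log(2/\delta)}{n\e}\right).
\]
\end{theo}

Since $K_n\le(H+1)^{d^*}$, the excess risk is $n^{-1/2}$ up to logarithmic factors when $\R$ and $\e$ are fixed and $\delta$ is polynomially small. This is the rate of the non-private problem in the absence of a noise condition. The dependence on the dimension is better read from the inequality
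\begin{equation}\label{eq:Kbound}
K_n\le\gamma^{-d^*}(1+\gamma)^H\le8\,\gamma^{-d^*}n^{6\gamma},\qquad \gamma\in(0,1].
\end{equation}
The factor that is exponential in $d^*$ has no counterpart in classification. The next result shows that no algorithm can avoid it.

\subsection{An exponential lower bound}

Fix $D\ge1$. An individual is a pair $x=(\sigma,A)$, where $\sigma\in\{\pm1\}$ and $A\subset\N$ is a nonempty set of at most $2^D-1$ integers, which we call \emph{tokens}. For $\theta\in\N$, let $s_\theta(w)=+1$ if $w\ge\theta$ and $s_\theta(w)=-1$ otherwise. The class $\R_D$ consists of the rules
\begin{equation}\label{eq:class}
r_\theta\big((\sigma,A),(\sigma',A')\big)=
\begin{cases}
\sigma\, s_\theta(\min(A\cap A'))&\text{if }\sigma\ne\sigma'\text{ and }A\cap A'\ne\emptyset,\\
\sigma&\text{if }\sigma\ne\sigma'\text{ and }A\cap A'=\emptyset,\\
\sigma\, s_{\min A'}(\min A)&\text{if }\sigma=\sigma'.
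\end{cases}
\end{equation}
Only the first case depends on $\theta$.

\begin{theo}\label{T:low}
The class $\R_D$ has VC dimension one on $\X^2$, and one can take $d=d^*=D$ and $M=2^D$. Let
\[
n\le\frac{2^D-1}{1000}\qquad\text{and}\qquad\delta\le\frac{10^{-5}}{n^2}.
\]
For every $(1,\delta)$-private algorithm $\hat r$, proper or not, there are a distribution with $\PP[Y=1]=1/2$ and a $\theta\in\N$ such that the bipartite ranking risk satisfies
\[
L(r_\theta)=0\qquad\text{and}\qquad\E L(\hat r)\ge\frac1{10}.
\]
\end{theo}

Each individual can tell apart only $2^D$ values of $\theta$, which is why the slices are small. In the hard distributions, however, a token typically belongs to only two members of a large population. A private algorithm cannot reveal such tokens until it sees the same individuals repeatedly. Before that point, it faces the task of locating a threshold in an infinite ordered set.

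\subsection{The worst-case sample complexity}

For a class $\R$, let $n^\star(\R)$ be the least $n\ge2$ for which some $(1,10^{-5}n^{-2})$-private algorithm has $\E L(\hat r)-\inf_\R L<1/10$ in bipartite ranking, for all distributions. Let $n^\star(D)$ be the supremum of $n^\star(\R)$ over the classes for which one can take $d=d^*=D$.

\begin{coro}\label{C:main}
For all $D\ge1$,
\[
\frac{2^D-1}{1000}<n^\star(D)\le2^{CD}.
\]
\end{coro}

The same conclusion holds for learning graphs in the model of \cite{CM}. There, the learner receives $X_1,\dots,X_n$ and the array $(r^\star(X_i,X_j))_{i\ne j}$ for an unknown $r^\star\in\R$, and its error is $\PP[\hat r(X,X')\ne r^\star(X,X')]$ on a fresh pair. Under \emph{node privacy}, two inputs are neighbors if they differ only in one point $X_i$ and in row and column $i$ of the array.

\begin{coro}\label{C:graph}
The bounds of Corollary~\ref{C:main} also hold for node-private graph learning, with the same privacy parameters and expected error below $1/10$.
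\end{coro}

\section{Conclusion}\label{S:conc}

Going from points to pairs changes the cost of privacy from polynomial to exponential in the Littlestone dimension, although it leaves the statistical and online bounds essentially unchanged. Table~\ref{tab} collects the results.

\begin{table}[h]
\centering\small
\caption{Results of the paper.}\label{tab}
\begin{tabular}{lll}
\hline
Result&Setting&Conclusion\\
\hline
Theorem~\ref{T:emp}&any sample, any bounded pairwise loss&privacy and an empirical oracle inequality\\
Theorem~\ref{T:pop}&any distribution, fixed class&excess risk $\widetilde O((n\e)^{-1/2})$\\
Theorem~\ref{T:low}&noiseless ranking, VC dimension one&$\Omega(2^D)$ observations are necessary\\
Corollaries~\ref{C:main}, \ref{C:graph}&ranking and graph learning&worst-case sample complexity $2^{\Theta(D)}$\\
\hline
\end{tabular}
\end{table}

Three questions are not settled here. First, the upper bound is singly exponential in $\max\{d,d^*\}$, and we do not know whether it can be made singly exponential in $d$ alone. Second, the rules \eqref{eq:class} are not induced by scoring functions. Theorem~\ref{T:pop} covers classes of scoring functions, but a polynomial bound for them is not ruled out. Third, we do not claim that the dependence on $\e$ in Theorem~\ref{T:pop} is optimal. All results concern the number of observations, and we make no claim about running time.

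\section{Proofs}\label{S:proofs}

Thickness is monotone and subadditive, and $|A|\le2n\tau(A)$. The union of one row and one column has thickness one: put the column in $A_1$ and the row in $A_2$. We will use two consequences.
\begin{itemize}
\item[(P1)] Replacing one observation changes each $\Delta(r,r')$, and hence each finite $\iota(r)$, by at most $1$. It changes $L_n(r)$ by at most $2/n$.
\item[(P2)] $|L_n(r)-L_n(r')|\le4\Delta(r,r')/n$.
\end{itemize}

The first lemma is the Sauer--Shelah bound for trees \cite{BPS,Bha}.

\begin{lemma}\label{L:tree}
In a binary decision tree of depth at most $H$, a class of Littlestone dimension at most $k$ reaches at most $\sum_{j\le k}\binom Hj$ leaves.
\end{lemma}

\begin{proof}
The claim is clear if the root is a leaf. Otherwise, the query at the root splits the class into two parts, one of which has dimension at most $k-1$ (the empty class has dimension $-1$). Induction on $H$ and Pascal's rule conclude.
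\end{proof}

The next lemma is the geometric fact behind the upper bound. Note that $m$ does not appear in its conclusion.

\begin{lemma}\label{L:chain}
Let $f_0,\dots,f_m\in\R$ satisfy $\Delta(f_{s-1},f_s)\le u$ for all $s\in[m]$. Then $\Delta(f_0,f_m)\le K_nu$.
\end{lemma}

\begin{proof}
For $\omega=(i,j)$, write $f_s(\omega)=f_s(X_i,X_j)$, and let $\Omega=\{\omega:f_0(\omega)\ne f_m(\omega)\}$. We will construct a map $c\colon\Omega\to[m]$ such that
\begin{itemize}
\item[(a)] $f_{c(\omega)-1}(\omega)\ne f_{c(\omega)}(\omega)$ for all $\omega\in\Omega$;
\item[(b)] $c$ takes at most $K_n$ values on each row and on each column.
\end{itemize}
This is enough. Indeed, decompose the disagreement set of $f_{s-1}$ and $f_s$ as $A_1^s\cup A_2^s$, as in the definition of thickness. By (a), $\Omega$ is the union of the sets $A_l=\{\omega\in\Omega:\omega\in A_l^{c(\omega)}\}$, $l=1,2$. By (b), $A_1$ has at most $K_nu$ elements in each row and $A_2$ has at most $K_nu$ elements in each column. We give one construction of $c$ for each term of the minimum in \eqref{eq:K}.
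\medskip

\emph{First construction.} Let $c(\omega)$ be the least $s$ with $f_s(\omega)\ne f_0(\omega)$. If $c$ takes the value $s$ on row $i$, then $f_s(X_i,\cdot)$ differs from $f_{s'}(X_i,\cdot)$ for every $s'<s$. This happens for at most $M$ values of $s$. The same applies to columns.
\medskip

\emph{Second construction.} We compute $c(\omega)$ by a decision tree whose queries are values $f_s(\omega)$. The root queries $f_0(\omega)$. We describe the branch $f_0(\omega)=-1$; the other is symmetric.

A round starts from indices $a<b$ and the nonempty set $E\subseteq\Omega$ of entries that reach the current node, with $f_a=-1$ and $f_b=+1$ on $E$. Initially $a=0$ and $b=m$. Let $s$ be the least index in $(a,b]$ such that $f_s=+1$ on more than half of $E$. Query $f_{s-1}(\omega)$ and then, if necessary, $f_s(\omega)$.
\begin{itemize}
\item If $f_{s-1}(\omega)=+1$, start a new round with the indices $(a,s-1)$.
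\item If $f_{s-1}(\omega)=-1$ and $f_s(\omega)=+1$, stop and set $c(\omega)=s$.
\item If $f_{s-1}(\omega)=f_s(\omega)=-1$, start a new round with the indices $(s,b)$.
\end{itemize}
Nodes that no entry reaches are made leaves. The invariant is preserved, and (a) holds by the stopping rule. By the choice of $s$, each new round receives at most $|E|/2$ entries. As $|\Omega|\le n^2$, a branch contains at most $2\log_2n+1$ rounds, so the tree has depth at most $H$.

Now fix a row $i$. The queries are members of $\R$, and the entry $(i,j)$ answers them by the function $r\mapsto r(X_i,X_j)$. These functions belong to the dual of the slice $\{r(X_i,\cdot):r\in\R\}$. By Lemma~\ref{L:tree}, the entries of row $i$ reach at most $\sum_{j\le d^*}\binom Hj$ leaves, and $c$ is constant on each leaf. The same applies to columns, which proves (b).
\end{proof}

\begin{lemma}\label{L:pack}
Let $u\ge1$ be an integer. For every $r\in\R$ there is $r'\in\cN_u$ with $\Delta(r,r')\le K_nu$. Moreover,
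\[
\log|\cN_u|\le\frac{4v^2n\log^2(n+1)}u .
\]
\end{lemma}

\begin{proof}
Start from $r$. As long as the current rule is not in $\cN_u$, move to an earlier rule at distance at most $u$. The index decreases, so the process stops at some $r'\in\cN_u$. Lemma~\ref{L:chain} gives the first claim.

If $u\ge n$ then $\cN_u=\{r_1\}$, so assume $u<n$. By the Sauer--Shelah lemma, $\R$ induces at most $(n+1)^v$ sign patterns on each row and on each column. Hence there are at most $n(n+1)^{2v}$ sets of the form $\{j:r(X_i,X_j)\ne r'(X_i,X_j)\}$ with $i\in[n]$ and $r,r'\in\R$. Draw
\[
m=\big\lceil(2v+1)(n/u)\log(n+1)\big\rceil\le4v(n/u)\log(n+1)
\]
columns independently and uniformly. They miss a given set of size greater than $u$ with probability at most $e^{-mu/n}\le(n+1)^{-2v-1}$. Some choice of $m$ columns therefore meets all such sets. Two rules that agree on these columns disagree at most $u$ times in each row, so their distance is at most $u$. Distinct members of $\cN_u$ are at distance greater than $u$. Thus $|\cN_u|\le(n+1)^{vm}$.
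\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:emp}]
By Lemma~\ref{L:pack} and \eqref{eq:t},
\begin{equation}\label{eq:size}
\log|\cN_t|\le\e t/8\qquad\text{and}\qquad e^{-\e t/8}\le\delta/6 .
\end{equation}
Let $L_{\min}=\min_\R L_n$. The minimum is attained because $L_n$ takes finitely many values. On $\cN_t$, the posterior $\rho_S$ is proportional to
\[
w_S(r)=\exp\Big(-\lambda L_n(r)+\frac\e4\min\{\iota(r),4t\}\Big).
\]
By Lemma~\ref{L:pack} with $u=4t$ and by (P2), there is $r^\circ\in\cN_{4t}$ with
\begin{equation}\label{eq:good}
L_n(r^\circ)\le L_{\min}+\frac{16K_nt}n .
\end{equation}
Since $16\lambda K_nt/n=\e t/2$, this gives $w_S(r^\circ)\ge\exp(-\lambda L_{\min}+\e t/2)$.
\medskip

\emph{Privacy.} A rule with $\iota(r)=t+1$ has $w_S(r)\le\exp(-\lambda L_{\min}+\e(t+1)/4)$. Comparing with $r^\circ$ and using \eqref{eq:size},
\begin{equation}\label{eq:bdry}
\rho_S(\cN_t\setminus\cN_{t+1})\le|\cN_t|\,e^{\e/4-\e t/4}\le e^{1/4}\delta/6\le\delta/4 .
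\end{equation}
Let $S'$ be a neighboring sample, and let $G$ be the intersection of the supports of $\rho_S$ and $\rho_{S'}$. By (P1), $G$ contains the set $\cN_{t+1}$ of either sample. By \eqref{eq:bdry}, it has probability at least $1-\delta/4$ under both posteriors. On $G$, (P1) gives
\[
|\log w_S-\log w_{S'}|\le2\lambda/n+\e/4\le\e/2 ,
\]
so $\rho_S(\cdot\mid G)\le e^\e\rho_{S'}(\cdot\mid G)$. For every event $E$, it follows that
\[
\rho_S(E)\le\rho_S(E\mid G)+\frac\delta4\le e^\e\Big(\rho_{S'}(E)+\frac\delta4\Big)+\frac\delta4\le e^\e\rho_{S'}(E)+\delta .
\]

\emph{Accuracy.} No rule has a larger prior weight than $r^\circ$. Hence, for $z>0$,
\[
\rho_S\big(\{r:L_n(r)>L_n(r^\circ)+z\}\big)\le|\cN_t|\,e^{-\lambda z}.
\]
By \eqref{eq:size}, the right-hand side is at most $\beta$ for $z=4K_nt/n+32K_n\log(1/\beta)/(n\e)$. Together with \eqref{eq:good}, this proves the inequality.
\end{proof}

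\begin{proof}[Proof of Theorem~\ref{T:pop}]
Let $Z=\sup_\R|L_n-L|$. Then $L(\hat r)-\inf_\R L\le L_n(\hat r)-\min_\R L_n+2Z$. Uniform convergence under a VC bound on slices is known \cite{LM,CM}; we include the short argument.

Put $m=\lfloor n/2\rfloor$ and $g_r((x,y),(x',y'))=\ell(r(x,x'),y,y')$. Let $P$ be the law of $(X,Y)$, and let $P_m,P_m'$ be the empirical measures of two disjoint groups of $m$ observations. Then $L_n(r)$ is the average of $(P_m\otimes P_m')g_r$ over all choices of the groups. By Jensen's inequality,
\[
\E Z\le\E\sup_r\big|\big((P_m-P)\otimes P_m'\big)g_r\big|+\E\sup_r\big|\big(P\otimes(P_m'-P)\big)g_r\big| .
\]
By independence, the first term is at most $\sup_{z'}\E\sup_r|(P_m-P)g_r(\cdot,z')|$. For fixed $z'=(x',y')$, we can write $g_r((x,y),z')=a(y)+b(y)\,r(x,x')$ with $|a|,|b|\le1$. The Rademacher average of a $\pm1$-valued class of VC dimension at most $v$ on $m$ points is at most $C\sqrt{v/m}$ \cite[Chapter 13]{BLMbook}. By symmetrization and contraction, the first term is at most $C\sqrt{v/m}$. The second term is treated in the same way, so $\E Z\le C\sqrt{v/n}$.

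By (P1) and the bounded differences inequality, $Z\le\E Z+\sqrt{2\log(2/\beta)/n}$ with probability at least $1-\beta/2$. Apply Theorem~\ref{T:emp} with $\beta/2$ and substitute \eqref{eq:t} to obtain the first claim. Integrating over $\beta$ gives the second.
\end{proof}

We turn to the lower bound. For an integer $m\ge1$, put $\delta_m=me^m\delta$. Call a family of probability measures \emph{$m$-close} if any two members satisfy $Q(E)\le e^mQ'(E)+\delta_m$ for all events $E$. Iterating the definition of privacy shows that the output laws of a $(1,\delta)$-private algorithm are $m$-close when only $m$ given observations are allowed to vary.

The next lemma is a form of the known bounds on the mutual information $\MI$ of private algorithms \cite{MMPRTV,De}.

\begin{lemma}\label{L:mi}
Let $\xi$ be uniform on a set of size $N$, and suppose that the conditional laws of $\hat r$ given $\xi$ are $m$-close. Then $\MI(\hat r;\xi)\le m+\log2+2\delta_m\log N$.
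\end{lemma}

\begin{proof}
Let $Q$ be one of the conditional laws, let $\bar Q$ be their average, and let $f=dQ/d\bar Q\le N$. For $E=\{f>2e^m\}$ we have $Q(E)\le e^m\bar Q(E)+\delta_m\le Q(E)/2+\delta_m$, so $Q(E)\le2\delta_m$. Hence $\int\log f\,dQ\le\log(2e^m)+2\delta_m\log N$. Average over $\xi$.
\end{proof}

The following lemma expresses the classical fact that bounded inner products cannot encode a long order; see \cite{KM}.

\begin{lemma}\label{L:hilb}
Let $p,p'$ be real numbers, $\eta>0$ and $m\ge1$. Suppose that for every $J$ there are $m$-close measures $Q_1,\dots,Q_J$ and measurable functions $G_1,\dots,G_J$ with values in $[-1,1]$ such that
\[
\Big|\int G_j\,dQ_i-p\Big|\le\eta\quad(i<j),\qquad\Big|\int G_j\,dQ_i-p'\Big|\le\eta\quad(i>j).
\]
Then $|p-p'|\le2\eta+2\delta_m$.
\end{lemma}

\begin{proof}
Let $\varphi_i\in[0,e^m]$ be the density of the measure $Q_i\wedge e^mQ_1$ with respect to $Q_1$. The measure $Q_i-\varphi_iQ_1$ is nonnegative and has mass at most $\delta_m$. Thus $a_{ij}=\int\varphi_iG_j\,dQ_1$ is within $\delta_m$ of $\int G_j\,dQ_i$. Hilbert's inequality \cite{MV} states that $|\sum_{i\ne j}x_iy_j/(j-i)|\le\pi\|x\|_2\|y\|_2$. Applying it under the integral sign,
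\[
\pi Je^m\ge\Big|\sum_{i<j}\frac{a_{ij}-a_{ji}}{j-i}\Big|\ge\big(|p-p'|-2\eta-2\delta_m\big)\sum_{i<j}\frac1{j-i}.
\]
The last sum is at least $J(\log J-1)$. Let $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:low}]
\emph{Step 0: the dimensions.} On each pair, $r_\theta$ is a monotone function of $\theta$. Two pairs therefore show at most three patterns, and the VC dimension is one. Now freeze one argument $(\sigma,A)$. The resulting function depends on $\theta$ only through $A\cap[\theta,\infty)$, so the slice has at most $2^D$ elements. Its dual contains at most two constants and one further function for each token of $A$, hence at most $2^D+1$ elements. The Littlestone dimension of a finite class $\cH$ is at most $\lfloor\log_2|\cH|\rfloor$, which gives the stated values.
\medskip

\emph{Step 1: the distributions.} Put $k=1000n\le2^D-1$. The population is indexed by the $4k$ rows and columns, called \emph{lines}, of two $k\times k$ matrices $T^+,T^-$ with entries in $\N$. For $u\in\{\pm1\}$, row $a$ and column $b$ of $T^u$ define the individuals
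\[
x_{u,a}=\big(+1,\{T^u_{aj}:j\in[k]\}\big),\qquad x'_{u,b}=\big(-1,\{T^u_{ib}:i\in[k]\}\big),
\]
with labels $u$ and $-u$ respectively. Each label is thus equal to $u\sigma$. An observation is obtained by drawing a line uniformly. We write $\Lambda=(\Lambda_1,\dots,\Lambda_n)$ for the lines drawn.

We draw the entries of $T^u$ independently and uniformly from a set $W_u\subset\N$ of size $k^4$, where $\max W_-<\min W_+$. These two sets will be chosen in Step 3. Let $\theta=\min W_+$, and consider two individuals with different labels. If they come from the same matrix $T^u$, they are a row and a column, and they share a token of $W_u$. If they come from different matrices, they have the same sign $\sigma$. In both cases \eqref{eq:class} equals the label $u\sigma$ of the first individual. Hence $L(r_\theta)=0$ for every realization of $T=(T^+,T^-)$.

Fix a $(1,\delta)$-private algorithm, and put $g(x,x')=(\hat r(x,x')-\hat r(x',x))/2\in[-1,1]$. A random pair consists of a row and a column of the same matrix with probability $1/4$. Counting only the loss on these pairs,
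\[
\E L(\hat r)\ge\frac{1-\Gamma}8,\qquad \Gamma=\E\big[u\,g(x_{u,a},x'_{u,b})\big].
\]
Here $(u,a,b)$ is uniform and independent of everything else, and the expectations include $T$. It suffices to prove that $\Gamma\le1/5$, since some realization of $T$ then gives $\E L(\hat r)\ge1/10$.

For a line $h$, let $m_h$ be the number of times it is drawn. For a matrix position $\omega$, let $m_\omega$ be the number of draws that fall on one of the two lines through $\omega$. Conditionally on $\Lambda_i$, if $\omega$ lies on $\Lambda_i$, then
\[
\E e^{m_{\Lambda_i}}\le\E e^{m_\omega}=e\Big(1+\frac{e-1}{2k}\Big)^{n-1}\le3 .
\]
Summing over the $n$ draws, and for the second bound also over the $k$ positions of each drawn line, we get
\begin{equation}\label{eq:mult}
\E\sum_hm_he^{m_h}\le3n,\qquad\E\sum_\omega m_\omega e^{m_\omega}\le3nk .
\end{equation}

\emph{Step 2: the test pair can be made independent of the sample.} For $w=(w_0,\dots,w_{2k-2})\in\N^{2k-1}$, define
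\[
g[w]=g\Big(\big(+1,\{w_0,w_1,\dots,w_{k-1}\}\big),\ \big(-1,\{w_0,w_k,\dots,w_{2k-2}\}\big)\Big).
\]
Let $\widetilde\Gamma=\E[u\,g[w]]$, where, given $u$, the coordinates of $w$ are uniform on $W_u$, independent of each other and of everything else. We compare $\Gamma$ with $\widetilde\Gamma$.

Condition on $\Lambda$. For each drawn line $h$, let $\Xi_h$ collect the entries of $h$ that lie on no other drawn line, and let $\Xi=(\Xi_h)_h$. Changing $\Xi_h$ affects only $m_h$ observations, and $\Xi_h$ is uniform on at most $k^{4k}$ values. The entries are independent, so the chain rule and Lemma~\ref{L:mi} give
\[
\MI_\Lambda:=\MI(\hat r;\Xi)\le\sum_{h\text{ drawn}}\MI(\hat r;\Xi_h\mid\text{all other entries})
\le2n+8k\log k\sum_{h\text{ drawn}}\delta_{m_h}.
\]
By \eqref{eq:mult}, $\E\,\MI_\Lambda\le2n+24\delta nk\log k$.

Call $(u,a,b)$ \emph{fresh} if neither row $a$ nor column $b$ of $T^u$ is drawn. The proportion of triples that are not fresh is at most $n/(2k)$. For a fresh triple, let $V_{uab}$ be the vector of the $2k-1$ entries on these two lines. Each of these entries either belongs to $\Xi$ or lies on no drawn line, and the entries of the second kind are independent of $(\hat r,\Xi)$. Thus $\MI(\hat r;V_{uab})=\MI(\hat r;\Xi_{uab})$, where $\Xi_{uab}$ is the part of $V_{uab}$ that belongs to $\Xi$.

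Fix $u$ and the residue of $b-a$ modulo $k$. As $(u,a,b)$ runs over the corresponding fresh triples, the $\Xi_{uab}$ are disjoint parts of $\Xi$, because each entry of $\Xi$ lies on exactly one line that is not drawn. They are therefore independent, and their mutual informations with $\hat r$ sum to at most $\MI_\Lambda$. Summing over $u$ and the $k$ residues,
\[
\frac1{2k^2}\sum_{(u,a,b)\text{ fresh}}\MI(\hat r;V_{uab})\le\frac{\MI_\Lambda}k .
\]
By Pinsker's inequality, replacing $V_{uab}$ by an independent copy changes the mean of $g$ by at most $\sqrt{2\,\MI(\hat r;V_{uab})}$. For a triple that is not fresh, we bound the change by $2$. Jensen's inequality now yields
\begin{equation}\label{eq:step2}
|\Gamma-\widetilde\Gamma|\le\frac nk+\sqrt{\frac{4n}k+48\,\delta n\log k}\ \le\ 0.001+\sqrt{0.004+0.0034}\ <\ 0.09 .
\end{equation}
This holds for any choice of $W_-$ and $W_+$.
\medskip

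\emph{Step 3: only the order of the tokens matters.} We use Ramsey's theorem in the manner of \cite{ALMM}. Given $\Lambda$, let $z$ list the entries on the drawn lines. There are at most $nk$ of them, and together with $\Lambda$ they determine the sample. We call the coordinates of $z$ \emph{training tokens} and those of $w$ \emph{test tokens}. Let $p_\Lambda(z,w)$ be the mean of $g[w]$ when the algorithm is run on this sample. This quantity is defined for arbitrary values of the tokens in $\N$.

Put $\eta=1/(100(2nk+1))$. Fix $\Lambda$ and a linear order $o$ on the coordinates of $(z,w)$. Every subset of $\N$ of the right size can be assigned to these coordinates in the order $o$. Color it by the resulting value of $p_\Lambda$, rounded to a finite $\eta$-grid of $[-1,1]$. There are finitely many pairs $(\Lambda,o)$, and we apply the infinite Ramsey theorem to each in turn. This gives an infinite set $W\subseteq\N$ and numbers $\bar p_\Lambda(o)\in[-1,1]$ such that
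\begin{equation}\label{eq:ramsey}
|p_\Lambda(z,w)-\bar p_\Lambda(o)|\le\eta
\end{equation}
whenever the coordinates of $(z,w)$ are distinct elements of $W$ arranged in the order $o$. We choose $W_-$ and $W_+$ inside $W$.
\medskip

\emph{Step 4: the interleaving of training and test tokens hardly matters.} Suppose that in the order $o$ the training token at position $\omega$ immediately precedes a block of consecutive test tokens. Let $o'$ be the order obtained by moving it just after that block. We claim that
\begin{equation}\label{eq:swap}
|\bar p_\Lambda(o)-\bar p_\Lambda(o')|\le2\eta+2\delta_{m_\omega}.
\end{equation}
Given $J$, assign values in $W$ to all the other tokens, in their prescribed order, leaving a large gap for this token and this block. In the gap, choose values $z^i\in W$ for the token and values $B^i\subset W$ for the block, with
\[
z^1<B^1<z^2<B^2<\dots<z^J<B^J .
\]
Let $Q_i$ be the law of $\hat r$ when the token equals $z^i$, and let $G_j$ be $g[w]$ when the block equals $B^j$. The measures $Q_i$ are $m_\omega$-close. The resulting order is $o$ when $i<j$ and $o'$ when $i>j$. Hence \eqref{eq:ramsey} and Lemma~\ref{L:hilb} prove \eqref{eq:swap}.

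For any order $o$, let $o^\sharp$ be the order that places all training tokens before all test tokens and keeps the order within each group. To go from $o$ to $o^\sharp$, take the training tokens from smallest to largest, and move each one across the block of test tokens that precedes it at that point. Each training token moves at most once, so \eqref{eq:swap} gives
\begin{equation}\label{eq:sort}
|\bar p_\Lambda(o)-\bar p_\Lambda(o^\sharp)|\le2nk\eta+2\sum_{\omega:\,m_\omega\ge1}\delta_{m_\omega}.
\end{equation}

\emph{Step 5: conclusion.} Return to the random tokens. If the training tokens are distinct from each other and the test tokens are distinct from each other, their two internal orders determine $o^\sharp$, and we set $F=\bar p_\Lambda(o^\sharp)$. Otherwise we set $F=0$. The variable $F$ depends on $w$ only through the ties and the relative order of its coordinates, whose law is the same for $u=+1$ and $u=-1$. Hence $\E[uF]=0$.

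There are at most $3nk$ tokens, and any two coincide with probability at most $k^{-4}$. They are therefore all distinct, except with probability at most $9n^2/(2k^2)$. By \eqref{eq:ramsey}, \eqref{eq:sort} and \eqref{eq:mult},
\[
|\widetilde\Gamma|\le\E\,|p_\Lambda(z,w)-F|\le(2nk+1)\eta+6nk\delta+\frac{9n^2}{k^2}\le0.01+0.06+10^{-5}.
\]
With \eqref{eq:step2}, this gives $\Gamma<1/5$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:main}]
The lower bound is Theorem~\ref{T:low}. For the upper bound, take $v=d^*=D$, $\e=1$ and $\delta=10^{-5}n^{-2}$ in Theorem~\ref{T:pop}, and $\gamma=1/24$ in \eqref{eq:Kbound}. The expected excess risk is then at most $CD\,24^Dn^{-1/4}\log n$. This is below $1/10$ for $n=2^{C'D}$, where $C'$ is a large enough integer constant.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:graph}]
For the upper bound, let $L_n(r)$ be the proportion of off-diagonal entries of the input array on which $r$ errs. Properties (P1) and (P2) hold for node neighbors, and the proof of Theorem~\ref{T:emp} applies unchanged. The bound on $\sup_\R|L_n-L|$ applies with $Y=X$ and $\ell(u,x,x')=\one\{u\ne r^\star(x,x')\}$. We conclude as in Corollary~\ref{C:main}.

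For the lower bound, turn a ranking sample for $\R_D$ into an array. Set entry $(i,j)$ to $Y_i$ if $(X_i,X_j)$ falls in the first case of \eqref{eq:class}, and otherwise to the value given by \eqref{eq:class}, which does not depend on $\theta$. Neighboring samples give node neighbors, so a node-private graph learner yields a private ranking algorithm. Under the distributions of Theorem~\ref{T:low}, the array equals $(r_\theta(X_i,X_j))_{i\ne j}$. Since $L(r_\theta)=0$, we have $\PP[\hat r(X,X')\ne r_\theta(X,X')]\ge L(\hat r)$, and Theorem~\ref{T:low} concludes.
\end{proof}

\end{document}
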